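# Poisson and Gamma regression on continuous covariates with outliers and low-rank nonignorable missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for generalized linear models with missing responses usually assume that the responses are missing at random. We let the response probability depend on the unobserved response, and we use no instrument. For Poisson and Gamma regression with log link and continuous covariates, the slopes are identified whenever this probability is a positive semialgebraic function of finitely many unknown functions of the covariates alone and of the response alone. The additive logistic mechanism is an example.

When the probability, or its reciprocal, is a sum of $r$ products of such functions, we estimate the slopes by minimizing the small eigenvalues of a moment matrix. Our rates assume a compact parameter set (with nonzero slope in the Gamma model), a covariate density bounded above and below on a cube, and a response probability bounded below. The reciprocal case, which contains the logistic one, also needs Hölder smoothness of at least half the dimension. With a fraction $\epsilon$ of outliers, the minimax error has exact order $(\epsilon+n^{-1/2})^{1/3}$ for $r=2$ and for the additive logistic mechanism. The exponent is $1$ for $r=1$ and lies between $1/r^2$ and $1/(2r-1)$ for $r\ge3$. At interior parameter values and under a linear independence condition, the same estimator has error $O(\epsilon+n^{-1/2})$.

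*AMS subject classifications:* 62F35, 62J12, 62C20

*Keywords:* Generalized linear models; Identifiability; Minimax rates; Nonignorable missing data; Outliers

## 1. Introduction

Poisson and Gamma regression are the usual generalized linear models (GLM) for counts and for skewed positive responses. In both, $\log\mathbb E(y|\mathbf x)=\alpha+\mathbf x^{\rm T}\boldsymbol\beta$, and interest centres on the slopes $\boldsymbol\beta\in\mathbb R^k$. A few outliers can ruin the maximum likelihood estimator. Resistant alternatives for complete samples include those of Cantoni and Ronchetti [4], Baraud and Chen [1] and Valdora and Yohai [18].

Bianco, Boente and Rodrigues [2,3] developed robust inference for these models when some responses are missing at random (MAR). One situation that motivates their work is the refusal to answer a private question. In that situation the refusal is likely to depend on the answer, so MAR fails. This raises two questions. Can the slopes still be recovered, and how much damage can outliers then do?

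Let $\delta$ indicate that $y$ is observed, and put $\pi(\mathbf x,y)=P(\delta=1|\mathbf x,y)$. Earlier work on nonignorable mechanisms follows several routes.

- Zhao and Shao [20] require an instrument, that is, a covariate excluded from $\pi$.
- Miao et al. [12], Cui et al. [6] and Morozov [13] work with a parametric selection equation.
- Conditioning removes a separable mechanism $\pi=a(\mathbf x)g(y)$, as in Liang and Qin [10], Tang et al. [17] and Zhao et al. [21]. This is the closest work to ours, and its model is our rank one case.
- Ma et al. [11] and Verchand et al. [19] impose only bounds on $\pi$. They obtain logarithmic rates in Gaussian models.

A natural nonignorable version of the logistic propensity used in [2] is
$$\operatorname{logit}\pi(\mathbf x,y)=a(\mathbf x)+g(y),\qquad a\text{ and }g\text{ unknown}.\tag{1}$$
It is neither parametric nor separable, and it excludes no covariate. For linear $g$, and without a model for the response, it has been handled through outside information on $g$ (Kim and Yu [9]) or through an instrument (Shao and Wang [16]).

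We show that, with continuous covariates, the GLM itself identifies the slopes under (1) and under every positive mechanism of a much larger algebraic class. We then construct resistant estimators for mechanisms of finite rank. Under the design, compactness, positivity and smoothness assumptions of Section 3, the optimal error under (1) is of order
$$(\epsilon+n^{-1/2})^{1/3},$$
where $\epsilon$ is the fraction of outliers. Under MAR it is of order $\epsilon+n^{-1/2}$. To our knowledge, neither the identification theorem nor this rate was known, even without outliers.

Section 2 contains the identification theorem and the estimators. Section 3 gives upper and lower bounds on the error. Section 4 describes mechanisms at which the parametric rate returns, and derives the influence function there. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Robust inference

### 2.1. The Poisson and log–Gamma regression models

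Let $\mathbf x\in\mathbb R^k$ have distribution $G$. Given $\mathbf x$, let $y$ be Poisson, or Gamma with unknown shape $\tau$, with mean $\exp(\alpha+\mathbf x^{\rm T}\boldsymbol\beta)$. In both models the conditional density factorizes as
$$f(y|\mathbf x)=f_1(\mathbf x)f_2(y)\exp\{y\,\theta_\xi(\mathbf x)\},\tag{2}$$
where $f_1$ and $f_2$ are positive and depend on the parameters, and
$$\begin{aligned}\text{Poisson:}&\quad \xi=\boldsymbol\beta, &&\theta_\xi(\mathbf x)=\mathbf x^{\rm T}\boldsymbol\beta;\\ \text{Gamma:}&\quad \xi=(\tau e^{-\alpha},\boldsymbol\beta), &&\theta_\xi(\mathbf x)=-\tau e^{-\alpha}e^{-\mathbf x^{\rm T}\boldsymbol\beta}.\end{aligned}$$

A *specification* consists of the parameters, $G$ and $\pi$. It determines the law $F_0$ of the observed vector $(\mathbf x,\delta,\delta y)$. In turn, $F_0$ determines $G$ and the density of the observed responses,
$$q(\mathbf x,y)=f(y|\mathbf x)\,\pi(\mathbf x,y).$$
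The data are independent draws from the gross error model
$$F=(1-\epsilon)F_0+\epsilon H,\qquad 0\le\epsilon\le1/2.\tag{3}$$
The distribution $H$ is arbitrary, so outliers may affect the covariates, the responses and the missingness indicators.

### 2.2. Identification

A function is semialgebraic if its graph is described by finitely many polynomial equations and inequalities. We call a mechanism *algebraic* if
$$\pi(\mathbf x,y)=\Phi\big(a_1(\mathbf x),\dots,a_m(\mathbf x),g_1(y),\dots,g_m(y)\big)$$
for some $m$, some semialgebraic $\Phi$ and some measurable functions $a_j,g_j$. None of these is assumed known.

MAR and separable mechanisms are algebraic. So is (1), since it reads $\pi=1/(1+e^{-a}e^{-g})$. The class is closed under finite mixtures, products, maxima and minima. It therefore covers latent types of respondents and nonresponse in several stages.

**Theorem 2.1.** *Consider two specifications of the Poisson model, or two of the Gamma model, with positive algebraic mechanisms. Assume that $G$ has a positive density on some cube. If both specifications give the same law $F_0$, then they have the same slopes $\boldsymbol\beta$.*

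**Remark 2.1.** Some restriction on the form of $\pi$ is necessary. Take a Poisson model with bounded covariates, and let $t(\mathbf x)\ge0$ be affine. The mechanism $\pi=\exp\{-t(\mathbf x)y\}$ gives the same observed law as a MAR specification with log mean $\alpha+\mathbf x^{\rm T}\boldsymbol\beta-t(\mathbf x)$. Thus the theorem fails if $\Phi$ is only required to be analytic.

Continuity of the covariates matters as well. If $x_1$ is binary, then $e^{-x_1y}$ is algebraic, and the same example changes the slope of $x_1$. Taking $t$ constant shows that the intercept is not identified.

### 2.3. The robust estimators

Fix an integer $r\ge1$, and put
$$L_2=3,\qquad L_r=r^2\quad(r\ne2).$$
Fix also an integer $N\ge5rL_r$. The estimators use only the covariates in a cube, which we take to be $\mathcal X=[0,1]^k$, and the responses in a window $\mathcal Y$. For the Poisson model, $\mathcal Y=\{0,\dots,N\}$ and $\nu$ is counting measure on it. For the Gamma model, $\mathcal Y=[1,2]$ and $\nu$ is Lebesgue measure on it. Write
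$$\mathbf p(y)=(1,y,\dots,y^N)^{\rm T},\qquad \mu(v)=\int\mathbf p(y)v(y)\,d\nu(y).$$

A function has *rank at most $r$* if it equals $\sum_{j\le r}a_j(\mathbf x)g_j(y)$ on $\mathcal X\times\mathcal Y$. We consider two cases.

- In the *direct case*, $\pi$ has rank at most $r$, and we put $\varsigma=1$. A mixture of $r$ separable mechanisms is an example.
- In the *reciprocal case*, $1/\pi$ has rank at most $r$, and we put $\varsigma=-1$. Model (1) is an example with $r=2$.

In either case, (2) gives
$$q(\mathbf x,y)^\varsigma=\exp\{\varsigma y\,\theta_\xi(\mathbf x)\}\,v_{\mathbf x}(y),\tag{4}$$
where the functions $v_{\mathbf x}$, $\mathbf x\in\mathcal X$, span a space of dimension at most $r$. Removing the correct exponential factor therefore leaves a function of low rank. We estimate $\xi$ by the value that comes closest to doing so.

Let $\xi'$ be a candidate value. Set $\mathbf m_i(\xi')=\mathbf 0$ if $\mathbf x_i\notin\mathcal X$. Otherwise, in the direct case, set
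$$\mathbf m_i(\xi')=\delta_iI_{\mathcal Y}(y_i)\,e^{-y_i\theta_{\xi'}(\mathbf x_i)}\,\mathbf p(y_i).$$
In the reciprocal case we split the sample in halves, and write $n$ for the size of each half. The first half gives a pilot estimator $\widehat q$ of $q$, specified in Section 3. On the second half, set
$$\mathbf m_i(\xi')=2\int\frac{e^{y\theta_{\xi'}(\mathbf x_i)}\mathbf p(y)}{\widehat q(\mathbf x_i,y)}\,d\nu(y)-\delta_iI_{\mathcal Y}(y_i)\frac{e^{y_i\theta_{\xi'}(\mathbf x_i)}\mathbf p(y_i)}{\widehat q(\mathbf x_i,y_i)^2}.$$
This is the usual one-step bias correction for an integral of $1/q$.

With the kernel $\kappa(\mathbf x,\mathbf x')=\prod_l\{1+\min(x_l,x_l')\}$, define
$$\boldsymbol\Gamma_n(\xi')=\frac1{n^2}\sum_{i,j=1}^n\kappa(\mathbf x_i,\mathbf x_j)\,\mathbf m_i(\xi')\mathbf m_j(\xi')^{\rm T}.$$
Let $S_n(\xi')$ be the sum of all but the $r$ largest eigenvalues of $\boldsymbol\Gamma_n(\xi')$, and let $\Xi$ be the parameter set of $\xi$. The estimator $\widehat{\boldsymbol\beta}$ is the slope component of
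$$\widehat\xi=\operatorname*{argmin}_{\xi'\in\Xi}S_n(\xi').\tag{5}$$
It does not require knowledge of $\epsilon$ or $G$.

## 3. Consistency results

Fix constants $K\ge2$ and $0<p_0<1/2$. We use the following assumptions.

**A1.** On $\mathcal X$, the distribution $G$ has a density with values in $[1/K,K]$.

**A2.** The parameters lie in a known compact box with nonempty interior. In the Gamma model, $\tau>0$ and $\boldsymbol\beta\neq\mathbf 0$ throughout the box.

**A3.** $\pi\ge p_0$ on $\mathcal X\times\mathcal Y$.

**A4.** On $\mathcal X\times\mathcal Y$, the Hölder norm of order $\gamma$ of $\pi$ is at most $K$, where $\gamma\ge k_0/2$. In the Poisson model the norm is taken in $\mathbf x$ for each $y$, and $k_0=k$. In the Gamma model it is taken in $(\mathbf x,y)$, and $k_0=k+1$.

We consider three classes of specifications:

- $\mathcal F_r^+$, those in the direct case that satisfy **A1**–**A3**;
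- $\mathcal F_r^-$, those in the reciprocal case that satisfy **A1**–**A4**;
- $\mathcal F_{\rm logit}$, the members of $\mathcal F_2^-$ that satisfy (1).

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k,r,N,K,p_0,\gamma$ and the parameter box.

In $\mathcal F_r^-$, the function $q$ belongs to a fixed Hölder ball of functions on $\mathcal X\times\mathcal Y$ with values in $[c,C]$. Take a smallest net of this set with radius $\eta_n=n^{-\gamma/(2\gamma+k_0)}$ in the supremum norm. The pilot $\widehat q$ minimizes, over the net, the sample mean of
$$\varrho(q')=I_{\mathcal X}(\mathbf x)\Big\{\int q'(\mathbf x,\cdot)^2d\nu-2\delta I_{\mathcal Y}(y)\,q'(\mathbf x,y)\Big\}.$$

**Theorem 3.1.** *For every specification in $\mathcal F_r^+$ or $\mathcal F_r^-$, every contamination (3) and every $n$, the corresponding estimator (5) satisfies*
$$\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le C(\epsilon+n^{-1/2})^{1/L_r}.$$

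Let $\mathcal R_n(\mathcal F,\epsilon)$ be the infimum, over all estimators, of the largest expected error over the specifications in $\mathcal F$ and all $H$.

**Theorem 3.2.** *For all $n$ and all $\epsilon\le1/2$,*
$$\mathcal R_n(\mathcal F_r^\pm,\epsilon)\ge c(\epsilon+n^{-1/2})^{1/(2r-1)},\qquad \mathcal R_n(\mathcal F_{\rm logit},\epsilon)\ge c(\epsilon+n^{-1/2})^{1/3}.$$
*These bounds still hold if $G$ is known to be uniform on $\mathcal X$, and the rank condition and* **A3** *are imposed on the whole range of $y$.*

**Corollary 3.1.** *In both the Poisson and the Gamma model, the minimax error is of exact order $\epsilon+n^{-1/2}$ over $\mathcal F_1^+$. It is of exact order $(\epsilon+n^{-1/2})^{1/3}$ over each of $\mathcal F_2^+$, $\mathcal F_2^-$ and $\mathcal F_{\rm logit}$.*

**Remark 3.1.** The upper bound places no condition on $G$ or $\pi$ outside $\mathcal X\times\mathcal Y$. In particular, normal covariates are allowed. In the direct case the functions $a_j$ and $g_j$ need only be measurable. In the Poisson model, **A4** asks for no regularity in $y$. Letting $r$ grow in Theorem 3.2 shows that no polynomial rate holds uniformly over all ranks.

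**Remark 3.2.** The cube root comes from the Padé approximation $e^u=(1+u/2)/(1-u/2)+O(u^3)$. A change of size $\Delta$ in the slopes tilts the density by $e^{t(\mathbf x)y}$ with $t$ of order $\Delta$. Two mechanisms of rank two can hide this tilt up to order $\Delta^3$. Theorem 3.1 shows that no choice of the unknown functions hides more.

Rates of order $n^{-1/6}$ are known in parametric models with singular information (Rotnitzky et al. [15]). The exponent $1/(2r-1)$ also appears for finite mixtures (Heinrich and Kahn [8]). The difficulty here is to obtain a bound that is uniform over unknown functions of both variables.

The upper bound rests on a deterministic inequality. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathcal X$. It is a Sobolev space of mixed first derivatives, so it contains the smooth functions and $\|h\|_{\mathcal H}\le C\|h\|_{C^k}$. Define $M(\xi'):\mathcal H\to\mathbb R^{N+1}$ by
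$$M(\xi')h=\int_{\mathcal X}h(\mathbf x)\,\mu\big(e^{t(\mathbf x)y}v_{\mathbf x}\big)\,dG(\mathbf x),\qquad t=\varsigma(\theta_\xi-\theta_{\xi'}).\tag{6}$$
Let $D(X)$ be the Hilbert–Schmidt distance from an operator $X$ to the operators of rank at most $r$. By (4), $D(M(\xi))=0$.

**Proposition 3.1.** *Assume* **A1**–**A3***, in either the direct or the reciprocal case. Then $D(M(\xi'))\ge c\|\xi'-\xi\|^{L_r}$ for every $\xi'\in\Xi$.*

Given this inequality, (5) is a minimum distance estimator, and its resistance follows by the argument of Donoho and Liu [7]. Sums of small eigenvalues are a familiar criterion in tests of rank (Robin and Smith [14]).

## 4. Influence function and asymptotic variance

The rates above describe the worst case. At many nonignorable mechanisms the same estimator does much better. Write $v_{\mathbf x}=\sum_{j\le r}a_j(\mathbf x)v_j$ in (4), and consider the following conditions.

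**H1.** The point $\xi$ is interior to $\Xi$, and $a_1,\dots,a_r$ are linearly independent in $L^2(\mathcal X)$.

**H2.** The $2r$ vectors $\mu(v_j)$ and $\mu(yv_j)$, $1\le j\le r$, are linearly independent.

Let $\Pi_1$ be the orthogonal projection onto the complement of the range of $M(\xi)$, and let $\Pi_2$ be the orthogonal projection onto its kernel. Define the linear map $J\mathbf e=\Pi_1\dot M_{\mathbf e}\Pi_2$, where $\dot M_{\mathbf e}$ is the derivative of $M$ at $\xi$ in the direction $\mathbf e$. For an observation $\mathbf z=(\mathbf x,\delta,\delta y)$, let $Z(\mathbf z)$ be the operator $h\mapsto h(\mathbf x)\mathbf m(\xi)$. Here $\mathbf m$ is computed at $\mathbf z$ as in Section 2.3, with $q$ in place of $\widehat q$.

**Theorem 4.1.** *Fix a specification in $\mathcal F_r^+$ or $\mathcal F_r^-$ that satisfies* **H1** *and* **H2***. Then $J$ is injective, and the following statements hold.*

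*(a) There is a constant $C_0$, depending on the specification, such that $\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le C_0(\epsilon+n^{-1/2})$ for all $n$, $\epsilon$ and $H$.*

*(b) Let $\epsilon=0$. In the reciprocal case assume also that $\gamma>k_0/2$. Then*
$$\sqrt n(\widehat\xi-\xi)=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}(\mathbf z_i)+o_P(1),\qquad \mathrm{IF}(\mathbf z)=-(J^*J)^{-1}J^*\{\Pi_1Z(\mathbf z)\Pi_2\}.$$
*The function $\mathrm{IF}$ is bounded and has mean zero. Hence $\widehat\xi$ is asymptotically normal with covariance matrix $\mathbb E(\mathrm{IF}\,\mathrm{IF}^{\rm T})$.*

**Remark 4.1.** Consider the Poisson model with mechanism (1) and an interior parameter. Then **H1** holds if $a$ is not constant on $\mathcal X$. Condition **H2** says that $1,y,e^{-g},ye^{-g}$ are linearly independent on $\mathcal Y$. This is true whenever $g(y)=\lambda y$ with $\lambda\ne0$. Under **A1**–**A4**, the semiparametric logistic mechanism with nonconstant $a$ and $\lambda\neq0$ therefore admits root-$n$ resistant estimation of the slopes with no instrument.

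## 5. Concluding remarks

With continuous covariates, the exponential form of the Poisson and Gamma densities separates the regression from any positive algebraic missingness mechanism. Under **A1**–**A4**, passing from MAR to the additive logistic mechanism changes the worst-case effect of outliers from order $\epsilon$ to order $\epsilon^{1/3}$.

We have not found the exact exponent for $r\ge3$. For algebraic mechanisms outside the two finite-rank cases, we prove identification but no rate. The results rely on the GLM being correct for the uncontaminated data and on a known bound for the rank. The constants and the choice of $N$ have not been optimized, and the estimators have not been studied numerically.

## Appendix

**Proof of Theorem 2.1.** Use primes for the second specification, and put $t=\theta_\xi-\theta_{\xi'}$. Since $q=q'$ almost everywhere, (2) gives
$$e^{t(\mathbf x)y}=\frac{f_1'(\mathbf x)f_2'(y)\pi'(\mathbf x,y)}{f_1(\mathbf x)f_2(y)\pi(\mathbf x,y)}=\Psi\big(\mathbf A(\mathbf x),\mathbf B(y)\big)\quad\text{a.e.},\tag{7}$$
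for a semialgebraic function $\Psi$ and finite vectors of functions $\mathbf A$ and $\mathbf B$. There is $y_0>0$ such that, for $G$-almost every $\mathbf x$, (7) holds at all the points $y=jy_0$, $j\ge1$. In the Poisson model take $y_0=1$. In the Gamma model almost every $y_0$ works, by Fubini's theorem.

The graph of $\Psi$ is described by the signs of finitely many polynomials, of degree at most $m$, say. Let $\mathbb K$ be the countable field generated by their coefficients and by the coordinates of all the vectors $\mathbf B(jy_0)$. Fix $\mathbf x$ as above and put $z=e^{t(\mathbf x)y_0}$. Let $E$ be the $\mathbb K$-linear span of the monomials of degree at most $m$ in $\mathbf A(\mathbf x)$.

Fix $j$, and freeze the first arguments of the polynomials at $(\mathbf A(\mathbf x),\mathbf B(jy_0))$. One of the resulting polynomials in the last variable is nonzero and vanishes at $z^j$. Otherwise all their signs would be constant near $z^j$, and $\Psi$ would not be single-valued. Hence, for every $j$,
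$$\sum_{i=0}^me_i\,z^{ij}=0\quad\text{for some }e_0,\dots,e_m\in E,\text{ not all zero}.\tag{8}$$

Suppose that $z$ is transcendental over $\mathbb K$. Choose a basis of the $\mathbb K(z)$-span of $E$. Since $E$ has finite dimension over $\mathbb K$, we can rescale this basis so that the coordinates of all elements of $E$ lie in $\mathbb K[z]$ and have degree at most some $m'$. For $j>m'$, the terms of (8) involve disjoint sets of powers of $z$ in each coordinate. All the $e_i$ must then vanish, which is a contradiction.

So $z$ is algebraic over $\mathbb K$, and $t$ takes countably many values outside a $G$-null set. The level sets of a nonconstant analytic function are Lebesgue null. As $G$ has a positive density on a cube, $t$ is constant. In the Poisson model this gives $\boldsymbol\beta=\boldsymbol\beta'$ at once. In the Gamma model it does so because distinct exponentials are linearly independent. □

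Two lemmas prepare the proof of Proposition 3.1. The first replaces arbitrary functions of $y$ by polynomials in a new variable $s$, while preserving multiplication by $y$. It is a quantitative form of Kronecker's construction of polynomial null vectors for a matrix pencil. Polynomials are normed by the Euclidean norm of their coefficients.

**Lemma A.1.** *Let $d\ge1$ and $N\ge5d$. Let $\mathcal M$ be a linear space of bounded functions on $\mathcal Y$ of dimension at most $d$. There is a linear map $T$, of norm at most one, from $\mathbb R^{N+1}$ to the polynomials of degree at most $2d$, such that:*

*(i) $T\mu(yu)=s\,T\mu(u)$ for all $u\in\mathcal M$;*

*(ii) the coefficient of $s^d$ in $T\mu(v)$ is at least $c\inf v$, for every bounded $v$ with $\inf v>0$.*

*The constant $c$ does not depend on $\mathcal M$.*

**Proof.** In $(\mathbb R^{N+1})^{2d+1}$, with blocks numbered $0,\dots,2d$, consider the subspace
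$$\mathcal E=\big\{\big(\mu(yu_j-u_{j+1})\big)_{j=0}^{2d}:\ u_0,\dots,u_{2d+1}\in\mathcal M\big\}.$$
Let $\mathcal K$ be the convex set of vectors whose block $d$ is $\mu(v)$ for some bounded $v\ge1$, and whose other blocks are zero. We claim that $\operatorname{dist}(\mathcal E,\mathcal K)\ge c$.

Suppose that a point of $\mathcal E$ is at distance $\eta$ from a point of $\mathcal K$. Then the functions $e_j=yu_j-u_{j+1}-vI_{\{j=d\}}$ satisfy $\|\mu(e_j)\|\le\eta$. Since $\dim\mathcal M\le d$, there are polynomials $P=\sum_{j\le d}P_jy^j$ and $Q=\sum_{j\le d}Q_jy^j$ of norm one with
$$\sum_{j\le d}P_ju_j=0,\qquad\sum_{j\le d}Q_ju_{d+1+j}=0.$$
Iterating the definition of $e_j$ shows that $Pu_0$ and $Qu_{d+1}$ are combinations of the $e_j$ whose coefficients are polynomials of bounded norm and of degree less than $d$. It also gives
$$v=y^{d+1}u_0-u_{d+1}-\sum_{j\le d}y^{d-j}e_j.$$
Hence $(PQ)^2v$ is a combination of the $e_j$ with polynomial coefficients of bounded norm and of degree at most $5d\le N$. Integrating,
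$$\int(PQ)^2d\nu\le\int(PQ)^2v\,d\nu\le C\eta.$$
The measure $\nu$ has more than $2d$ support points, so the left side is at least $c$ by compactness. This proves the claim.

By separation of convex sets, there is a unit vector $(\mathbf l_0,\dots,\mathbf l_{2d})$ that is orthogonal to $\mathcal E$ and has inner product at least $c$ with every point of $\mathcal K$. Put $T\mathbf w=\sum_j(\mathbf l_j^{\rm T}\mathbf w)s^j$. Orthogonality to $\mathcal E$ means that $\mathbf l_j^{\rm T}\mu(yu)=\mathbf l_{j-1}^{\rm T}\mu(u)$ for $u\in\mathcal M$ and $0\le j\le2d+1$, where $\mathbf l_{-1}=\mathbf l_{2d+1}=\mathbf 0$. This is (i). Statement (ii) follows by scaling $v$. □

The second lemma separates an exponentially tilted space of polynomials from any other space of the same dimension. It uses the classical resultant of two differential operators.

**Lemma A.2.** *Let $U$ and $U'$ be $r$-dimensional spaces of polynomials of degree at most $2d$. Let $\ell$ be a linear functional on $U$ of norm at most one, and let $0<\omega\le1$. There exist $s_0\in[0,1]$, a polynomial $R(u)$, and linear functionals $\Lambda_u$ on $C^{2r-1}[0,1]$ depending polynomially on $u$, both of degree at most $r^2$ in $u$, such that*
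$$\Lambda_u(w)=0\quad(w\in U'),\qquad\Lambda_u(e^{us}v)=e^{us_0}R(u)\,\ell(v)\quad(v\in U),$$
$$\sup_{|u|\le\omega}\|\Lambda_u\|\le C,\qquad\sup_{|u|\le\omega}|R(u)|\ge c\,\omega^{L_r}.$$
*The constants depend only on $r$ and $d$.*

**Proof.** We use the following fact. Given a bounded number of polynomials of bounded degree, there is a point of $[0,1]$ at which each is at least $c$ times its norm in absolute value. To see this, normalize the nonzero ones and apply compactness to their product.

Let $W$ and $W'$ be the Wronskians of orthonormal bases of $U$ and $U'$. They are nonzero polynomials, and by compactness their norms lie in $[c,C]$. Choose $s_0$ with $|W(s_0)|\ge c$ and $|W'(s_0)|\ge c$. Let $\mathcal A$ and $\mathcal B$ be the monic differential operators of order $r$ with kernels $U$ and $U'$. Their coefficients are polynomials of bounded norm and degree, divided by $W$ and $W'$ respectively. The derivatives of these coefficients at $s_0$, up to any fixed order, are therefore bounded. The map $\mathcal Jv=(\partial^jv(s_0))_{j<r}$ from $U$ to $\mathbb R^r$ has determinant $W(s_0)$, so its inverse is bounded.

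Put $\mathcal B_u=e^{-us}\mathcal Be^{us}$, and define the $r\times r$ matrix $X_u$ by
$$X_u\mathcal Jv=\big(\partial^j\mathcal B_uv(s_0)\big)_{j<r},\qquad v\in U.$$
Then $X_u$ equals $u^r\mathbf I$ plus terms of lower degree in $u$. So $R(u)=\det X_u$ is monic of degree $r^2$. Define
$$\Lambda_u(w)=\ell\Big(\mathcal J^{-1}\operatorname{adj}(X_u)\,\big((\partial-u)^j\mathcal Bw(s_0)\big)_{j<r}\Big).$$
This vanishes on $U'$. For $w=e^{us}v$ the inner vector is $e^{us_0}X_u\mathcal Jv$, which gives the second identity. For $|u|\le1$ we have $\|\Lambda_u\|\le C\|\operatorname{adj}X_u\|\le C$. By equivalence of norms, the coefficients $R_j$ of $R$ satisfy
$$\sup_{|u|\le\omega}|R(u)|\ge c\max_j|R_j|\,\omega^j.\tag{9}$$
Taking $j=r^2$ proves the lemma for $r\ne2$.

Now let $r=2$. Write $\mathcal A=\partial^2+a_1\partial+a_0$ and $\mathcal B=\mathcal A+e_1\partial+e_0$. Then $e_i=\widetilde e_i/(WW')$ for polynomials $\widetilde e_i$ of bounded degree. Put $\sigma_i=\|\widetilde e_i\|$ and $\sigma=\sigma_0+\sigma_1$. Include $\widetilde e_0$ and $\widetilde e_1$ when choosing $s_0$, so that
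$$|e_i(s_0)|\ge c\sigma_i,\qquad|e_i(s_0)|+|\partial e_i(s_0)|\le C\sigma_i.$$
For $v\in U$ we have $\mathcal B_uv=P\,\partial v+Qv$, where $P=2u+e_1$ and $Q=u^2+(a_1+e_1)u+e_0$. Differentiating once and using $\mathcal Av=0$ gives, with all functions evaluated at $s_0$,
$$X_u=\begin{pmatrix}Q&P\\ \partial Q-a_0P&\ Q+\partial P-a_1P\end{pmatrix}.$$
For $|u|\le\omega$, every entry is $O(\omega+\sigma)$, and so $\|\Lambda_u\|\le C(\omega+\sigma)$. Expanding the determinant gives
$$R_4=1,\qquad R_3=2e_1(s_0),\qquad R_0=e_0(s_0)^2+O(\sigma_1\sigma).$$

Let $c_1$ be a sufficiently small constant. If $\sigma_1\ge c_1\sigma$, then $|R_3|\ge c\sigma$. Otherwise $|R_0|\ge c\sigma^2$, and we use $\sigma^2+\omega^4\ge\sigma\omega^3$. In both cases (9) yields
$$\sup_{|u|\le\omega}|R(u)|\ge c\,\omega^3(\omega+\sigma).$$
Dividing $R$ and $\Lambda_u$ by $\omega+\sigma$ completes the proof. □

**Proof of Proposition 3.1.** Put $L=L_r$ and $\Delta=\|\xi'-\xi\|$. We may assume that $\Delta>0$. Let $\eta=D(M(\xi'))$. There is a subspace $V'\subset\mathbb R^{N+1}$ of dimension at most $r$ such that
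$$\operatorname{dist}\big(M(\xi')h,V'\big)\le\eta\|h\|_{\mathcal H}\qquad\text{for all }h\in\mathcal H.\tag{10}$$

*Step 1: localization.* The function $t$ in (6) satisfies $\|t\|_{C^{k+2}}\le C\Delta$. Moreover,
$$\|\nabla t(\mathbf x_0)\|\ge c\Delta\quad\text{for some }\mathbf x_0\in[1/4,3/4]^k.\tag{11}$$
This is clear in the Poisson model. In the Gamma model, $\|\nabla\theta_\xi\|$ is bounded away from zero by **A2**, and
$$\log\|\nabla\theta_\xi(\mathbf x)\|=\log(\tau e^{-\alpha}\|\boldsymbol\beta\|)-\mathbf x^{\rm T}\boldsymbol\beta.$$
Hence $\xi$ is a Lipschitz function of the restriction of $\nabla\theta_\xi$ to the smaller cube, which gives (11).

Let $\rho\le1/4$ be a small constant, to be fixed at the end. Until then, $c$ and $C$ do not depend on $\rho$. Put $u(\mathbf x)=t(\mathbf x)-t(\mathbf x_0)$ and $\omega=C\rho\Delta$. We choose $C$ so that $|u|\le\omega$ on $\mathcal Q=\mathbf x_0+[-\rho,\rho]^k$, and take $\rho$ small enough that $\omega\le1$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $\mathcal Q$ and equal to one on the concentric cube of half the width.

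The functions $\widetilde v_{\mathbf x}=e^{t(\mathbf x_0)y}v_{\mathbf x}$ span a space $V$ of dimension at most $r$. By **A2** and **A3**, they take values in $[c,C]$.

*Step 2: passage to polynomials.* Apply Lemma A.1 with $d=rL$ and
$$\mathcal M=\operatorname{span}\{y^jv:\ v\in V,\ 0\le j<L\}.$$
Put $w_{\mathbf x}=T\mu(\widetilde v_{\mathbf x})$. Taylor's formula and part (i) of that lemma give, for $|u|\le\omega$,
$$T\mu(e^{uy}\widetilde v_{\mathbf x})=\sum_{j\le L}\frac{(us)^j}{j!}\,w_{\mathbf x}+O(\omega^{L+1})=e^{us}w_{\mathbf x}+O(\omega^{L+1})\tag{12}$$
in $C^{2r-1}[0,1]$. Let $\ell$ extract the coefficient of $s^d$. By part (ii), $\ell(w_{\mathbf x})\ge c$ for every $\mathbf x$.

Apply Lemma A.2 to $r$-dimensional spaces $U\supset T\mu(V)$ and $U'\supset TV'$. Put $R^*=\sup_{|u|\le\omega}|R(u)|$, so that $R^*\ge c\omega^L$. The functional $\psi_u=R(u)\,\Lambda_u\circ T$ vanishes on $V'$ for every $u$. By (12),
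$$\psi_u\big(\mu(e^{uy}\widetilde v_{\mathbf x})\big)\ge cR(u)^2-CR^*\omega^{L+1},\qquad|u|\le\omega.\tag{13}$$

*Step 3: integration.* Write $\psi_u=\sum_j(u/\omega)^j\psi^{(j)}$. Each $\psi^{(j)}$ vanishes on $V'$ and has norm at most $CR^*$. Substitute $u=u(\mathbf x)$ in (13) and integrate against $\chi\,dG$. By (6) and (10), the left side becomes
$$\sum_j\psi^{(j)}\Big(M(\xi')\big[\chi\,(u/\omega)^j\big]\Big)\le C_\rho R^*\eta,$$
where $C_\rho$ may depend on $\rho$.

For the right side, (11) shows that if $\rho$ is small, then some partial derivative of $u$ has absolute value in $[c\Delta,C\Delta]$ throughout $\mathcal Q$. Each segment that crosses the half cube in that direction is mapped by $u$ onto a subinterval of $[-\omega,\omega]$ of length at least $c\omega$. Equivalence of norms for polynomials and **A1** then give
$$\int\chi R(u)^2dG\ge c\rho^k(R^*)^2,\qquad\int\chi\,dG\le C\rho^k.$$
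Dividing by $R^*$, we obtain
$$C_\rho\,\eta\ge\rho^k(cR^*-C\omega^{L+1})\ge\rho^k\omega^L(c-C\omega).$$
Since $\Delta$ is bounded, we can fix $\rho$ so small that the last factor is at least $c/2$. This gives $\eta\ge c\Delta^L$. □

**Proof of Theorem 3.1.** We first bound the error of the pilot in the reciprocal case. Let $\|\cdot\|_2$ be the norm of $L^2(G\otimes\nu)$ on $\mathcal X\times\mathcal Y$. The variable $\varrho(q')-\varrho(q)$ is bounded. Under $F$, it has mean $(1-\epsilon)\|q'-q\|_2^2+O(\epsilon)$ and second moment at most $C(\|q'-q\|_2^2+\epsilon)$. By the classical entropy bound for Hölder balls, the logarithm of the size of the net is at most $C\eta_n^{-k_0/\gamma}=Cn\eta_n^2$.

Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-z}$, for all $q'$ in the net, the sample mean of $\varrho(q')-\varrho(q)$ differs from its expectation by at most $\|q'-q\|_2^2/4+C(\epsilon+\eta_n^2+z/n)$. Comparing $\widehat q$ with the net point closest to $q$, and integrating in $z$, we get
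$$\mathbb E\|\widehat q-q\|_2^2\le C(\epsilon+\eta_n^2)\le C(\epsilon+n^{-1/2}).\tag{14}$$

Now consider either case, and define $M_n(\xi')h=n^{-1}\sum_ih(\mathbf x_i)\mathbf m_i(\xi')$. Then $\boldsymbol\Gamma_n=M_nM_n^*$, so $S_n=D(M_n)^2$. In Hilbert–Schmidt norm, the summands and their derivatives in $\xi'$ up to any fixed order are bounded, whatever the observation. Given $\widehat q$, the summands are independent, so each derivative of $M_n$ has variance $O(1/n)$. Sobolev's inequality on the box $\Xi$ yields
$$\mathbb E\sup_{\xi'}\big\|M_n(\xi')-\mathbb E\{M_n(\xi')\,|\,\widehat q\}\big\|^2\le C/n.$$

Replacing $F$ by $F_0$ changes the conditional mean by $O(\epsilon)$. Under $F_0$, this mean equals $M(\xi')$ in the direct case. In the reciprocal case it equals $M(\xi')+O(\|\widehat q-q\|_2^2)$, because
$$\frac2{\widehat q}-\frac q{\widehat q^{\,2}}-\frac1q=-\frac{(\widehat q-q)^2}{q\,\widehat q^{\,2}}.\tag{15}$$
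Thus $\zeta_n=\sup_{\xi'}\|M_n(\xi')-M(\xi')\|$ satisfies $\mathbb E\zeta_n\le C(\epsilon+n^{-1/2})$.

The function $D$ is 1-Lipschitz and $D(M(\xi))=0$, so
$$D(M(\widehat\xi))\le D(M_n(\widehat\xi))+\zeta_n\le D(M_n(\xi))+\zeta_n\le2\zeta_n.\tag{16}$$
Proposition 3.1 and Jensen's inequality finish the proof. □

**Proof of Theorem 3.2.** Let $G$ be uniform on $\mathcal X$, and fix an interior parameter value. For small $\Delta>0$, obtain a second value by adding $\Delta$ to both $\alpha$ and $\beta_1$. In either model the two densities satisfy
$$f'(y|\mathbf x)/f(y|\mathbf x)=b(\mathbf x)\,e^{t(\mathbf x)y},\qquad c\Delta\le t\le C\Delta.$$
The functions $t/\Delta$ and $(b-1)/\Delta$ are bounded on $\mathcal X$, together with their derivatives of any fixed order. Put $\bar y=y\,I\{y\le\Delta^{-1/2}\}$. We construct mechanisms $\pi$ and $\pi'$ in the required class, bounded away from one, such that
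$$\frac{f'\pi'}{f\pi}=1+O\big(\Delta^m(1+y)^m\big)\qquad\text{for }y\le\Delta^{-1/2}.\tag{17}$$

For $\mathcal F_r^\pm$, take $m=2r-1$. The diagonal Padé approximant of the exponential provides a polynomial $P$ of degree $r-1$ with $P(0)=1$ and $P(u)/P(-u)=e^u+O(u^{2r-1})$. In the direct case, set
$$\pi=\frac{b\,P(t\bar y)}2,\qquad\pi'=\frac{P(-t\bar y)}2.$$
In the reciprocal case, set
$$\pi=\frac b{2P(-t\bar y)},\qquad\pi'=\frac1{2P(t\bar y)}.$$
These mechanisms have the required rank and satisfy (17). As $\Delta\to0$, they tend to $1/2$ uniformly, and also in Hölder norm on $\mathcal X\times\mathcal Y$.

For $\mathcal F_{\rm logit}$, take $m=3$. Let $\lambda=K_1\Delta$ for a large constant $K_1$, and define $w(\mathbf x)$ and $w'(\mathbf x)$ by
$$w+w'=2t/\lambda,\qquad1-w=b\,(1-w').$$
Both equal $t/\lambda+O(\Delta)$. Taking $K_1$ large and then $\Delta$ small, they lie in $[c,1/4]$ and have small Hölder norm. Set
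$$\pi=\frac{1-w}{1-w\lambda\bar y/2},\qquad\pi'=\frac{1-w'}{1+w'\lambda\bar y/2}.$$
The odds of nonresponse are
$$\frac w{1-w}\,(1-\lambda\bar y/2)\qquad\text{and}\qquad\frac{w'}{1-w'}\,(1+\lambda\bar y/2).$$
So both mechanisms have the form (1), are bounded away from one, and satisfy **A3** and **A4**. For $y\le\Delta^{-1/2}$,
$$\log\frac{f'\pi'}{f\pi}=ty-\frac{(w+w')\lambda y}2+\frac{(w'^2-w^2)\lambda^2y^2}8+O(\Delta^3y^3).$$
The first two terms cancel, and $w'-w=O(\Delta)$. This proves (17).

All moments of $y$ given $\mathbf x$ are bounded on $\mathcal X$. Hence the event $y>\Delta^{-1/2}$ has conditional probability $O(\Delta^{2m})$ under both densities. By (17), the conditional probabilities of $\delta=0$ differ by $O(\Delta^m)$, and they are bounded below. The Hellinger distance between the observed laws $F_0$ and $F_0'$ is therefore at most $C\Delta^m$. The same bound holds for their total variation distance.

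We conclude with the standard two-point argument (see Chen et al. [5]). If $\Delta^m\le cn^{-1/2}$, the laws of the uncontaminated samples are within total variation distance $1/2$. If $\Delta^m\le c\epsilon$, the measure $(1-\epsilon)\max(F_0,F_0')$ has mass at most one, so a single distribution has the form (3) for both specifications. In either case every estimator has expected error at least $\Delta/8$ at one of them. Take $\Delta=c\max(\epsilon,n^{-1/2})^{1/m}$ with $c$ small. □

**Proof of Theorem 4.1.** In this proof, constants may depend on the specification. Let $\dot\theta$ be the derivative of $\theta_\xi$ in a direction $\mathbf e\ne\mathbf 0$. It is analytic, and it is nonconstant by (11). We have
$$M(\xi)h=\sum_j\mu(v_j)\int_{\mathcal X}a_jh\,dG,\qquad\dot M_{\mathbf e}h=-\varsigma\sum_j\mu(yv_j)\int_{\mathcal X}\dot\theta a_jh\,dG.$$
Since $\mathcal H$ is dense in $L^2(\mathcal X)$, conditions **H1** and **H2** show that $M(\xi)$ has rank exactly $r$.

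Suppose that $J\mathbf e=0$. By **H2**, the vectors $\Pi_1\mu(yv_j)$ are linearly independent. Hence each $\dot\theta a_j$ lies in the span of $a_1,\dots,a_r$. By the Cayley–Hamilton theorem, some nonzero polynomial in $\dot\theta$ annihilates $a_1$. Then $\dot\theta$ is constant on a set of positive measure, which is impossible. So $J$ is injective.

Write operators in block form relative to the kernel and the range of $M(\xi)$. The Schur complement formula shows that an operator $M(\xi)+E$ of rank $r$, with $E$ small, has $\Pi_1E\Pi_2=O(\|E\|^2)$. Conversely, for any small $E$, replacing this block by a suitable block of size $O(\|E\|^2)$ gives rank $r$. Therefore
$$D(M(\xi)+E)=\|\Pi_1E\Pi_2\|+O(\|E\|^2).\tag{18}$$
It follows that $D(M(\xi'))\ge c\|\xi'-\xi\|$ near $\xi$. By Proposition 3.1, this holds on all of $\Xi$ with a smaller $c$. Together with (16), it proves (a) and gives $\widehat\xi-\xi=O_P(n^{-1/2})$ when $\epsilon=0$.

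For (b), in the reciprocal case (14) gives $\mathbb E\|\widehat q-q\|_2^2=o(n^{-1/2})$. Replacing $\widehat q$ by $q$ changes the conditional mean of $M_n(\xi)$ by $o_P(n^{-1/2})$, by (15). The change has conditional variance $o_P(1/n)$. In both cases, then,
$$Z_n:=\Pi_1M_n(\xi)\Pi_2=\frac1n\sum_{i=1}^n\Pi_1Z(\mathbf z_i)\Pi_2+o_P(n^{-1/2}),$$
and the summands are bounded and have mean zero.

The first derivatives of $M_n$ at $\xi$ converge in probability to those of $M$, and the second derivatives are bounded. So (18) gives
$$S_n(\xi')=\|Z_n+J(\xi'-\xi)\|^2+o_P(1/n),$$
uniformly on balls of radius $O(n^{-1/2})$ around $\xi$. Since $J$ is injective and $\widehat\xi$ is root-$n$ consistent,
$$\widehat\xi-\xi=-(J^*J)^{-1}J^*Z_n+o_P(n^{-1/2}).\qquad\square$$
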